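# Limit Laws and Optimal Rates for the Unrestricted Matrix Latent Decomposition Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mantoux, Durrleman and Allassonnière analyzed a hierarchical model in which each observation is a noisy rank $p$ matrix with Gaussian eigenvalues and von Mises-Fisher eigenvectors. They obtained the asymptotic normality of the Maximum A Posteriori (MAP) estimator only after truncating the eigenvector distribution. We prove it for the original model, and show that it holds exactly when all concentration parameters are positive. At every other parameter we identify the limit law. These results rest on a two-sided comparison between the Hellinger distance and explicit polynomials in the parameters. The comparison also gives the local minimax rate at every point, and the MAP estimator attains it.

**Mathematics Subject Classification.** 62F12, 62H11, 62C20.

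*Keywords and phrases:* Hierarchical model, Stiefel manifold, Fisher information, asymptotic normality, minimax rate.

## 1. Introduction

A population of networks on a common set of nodes can be described by letting the leading eigenvalues and eigenvectors vary from one individual to the next. A model of this kind was proposed in [12] for brain connectivity data. Its parameters are meant to be interpreted, so one needs to know the size and the distribution of the estimation error.

The closest earlier work is that of Mantoux, Durrleman and Allassonnière [13]. They establish identifiability when the concentration parameters are positive, and the consistency of the MAP estimator. Their normality result [13, Thm. 5.7] concerns a restricted model: both the data and the likelihood use an eigenvector distribution truncated to one choice of order and signs. The truncation serves to prove that the Fisher information is invertible. To our knowledge, no limit law or convergence rate has been obtained for the original model.

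We remove the truncation. If all concentration parameters are positive, the MAP and maximum likelihood estimators are asymptotically normal, with the inverse Fisher information as covariance (Thm. 5.3). Mean eigenvalues may be repeated or zero, and the optimization runs over the whole non-compact parameter space. The posterior distribution is also asymptotically normal (Cor. 5.4), which addresses a question raised in the conclusion of [13].

We then treat all remaining parameters. If a concentration parameter vanishes, the rate drops to $N^{-1/4}$, and the limit law is described by projecting a Gaussian vector on an explicit cone (Thm. 5.2). Around every parameter we determine the minimax rate and show that the MAP estimator attains it without logarithmic loss (Thm. 5.5). For $p\ge2$, the slowest of these rates is $N^{-1/(2\max(4,p))}$. All these statements follow from a description of the Hellinger distance up to constant factors (Thm. 3.1).

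### Notations

- The integers $1\le p<n$ are fixed, and $N$ is the sample size.
- $\mathcal V_{np}$ is the Stiefel manifold of $n\times p$ matrices $X=(x_1,\dots,x_p)$ with orthonormal columns, and $[\mathrm dX]$ is its invariant probability measure.
- $\lambda\cdot X=X\,\mathrm{Diag}(\lambda)X^\top$.
- Norms of vectors, matrices and tensors are Euclidean.
- $C$ is a positive constant which may change from line to line.

## 2. The spectral model and its symmetries

### 2.1. Definition of the model

An observation is $A=\lambda\cdot X+\varepsilon$. The latent pair $(\lambda,X)\in\mathbb R^p\times\mathcal V_{np}$ has density

$$q_\theta(\lambda,X)=\frac1{\mathcal Z(\theta)}\exp\Big(-\frac{\|\lambda\|^2}{2\tau}+\frac{\langle\mu,\lambda\rangle}{\tau}+\langle F,X\rangle\Big).$$

The noise $\varepsilon$ is independent of $(\lambda,X)$. It has the centered Gaussian density $\varphi_v$ with covariance $v\,\mathrm{Id}$ on a Euclidean space $E$. We may take for $E$ either the symmetric matrices or all $n\times n$ matrices, with any fixed inner product, which covers the noise conventions of [13]. The parameter is $\theta=(F,\mu,\tau,v)$, where $\tau$ and $v$ are the variances $\sigma_\lambda^2$ and $\sigma_\varepsilon^2$ of [13].

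Let $\Omega=\mathbb R^{n\times p}\times\mathbb R^p\times(0,\infty)^2$. In [13], $F=M\,\mathrm{Diag}(s)$ with $M\in\mathcal V_{np}$, and the $s_i=\|f_i\|$ are the concentration parameters. The parameter set is therefore

$$\Theta=\{\theta\in\Omega:\ \langle f_i,f_j\rangle=0\text{ for }i\ne j\}.$$

The subset $\Theta^+=\{\theta\in\Theta:\min_i s_i>0\}$ is a smooth manifold and is dense in $\Theta$. The density of $A$ is $p_\theta=\mathcal K_vq_\theta$, where

$$\mathcal K_vq(A)=\iint\varphi_v(A-\lambda\cdot X)\,q(\lambda,X)\,\mathrm d\lambda\,[\mathrm dX].$$

We write $d_H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}$.

### 2.2. Signed permutations and invariants

The group $W$ of signed permutations acts on $(\lambda,X)$ by permuting the pairs $(\lambda_i,x_i)$ and changing the signs of the $x_i$. It acts in the same way on the pairs $(\mu_i,f_i)$. Since $\lambda\cdot X$ is invariant and $q_{w\theta}=q_\theta\circ w^{-1}$, we have

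$$p_\theta=\mathcal K_v\bar q_\theta,\qquad \bar q_\theta=\frac1{|W|}\sum_{w\in W}q_{w\theta}.$$

Errors are thus measured by $d(\theta,\theta')=\min_w\|\theta-w\theta'\|$. The set $\Theta^{\mathrm{id}}$ of [13] consists of one point from each orbit in $\Theta^+$.

For a family $z=(t_i,f_i)_{i\le k}$ of points of $\mathbb R\times\mathbb R^n$, let $\Phi(z)=(P_1,\dots,P_k,S,T,Q)$, where

$$P_l=\sum_it_i^l,\qquad S=\sum_if_if_i^\top,\qquad T=\sum_it_if_if_i^\top,\qquad Q=\sum_if_i^{\otimes4}.$$

We define

$$\Psi(\theta)=\big(\tau,\ v,\ \Phi((\mu_i,f_i)_{i\le p})\big),\qquad \Delta(\theta,\theta')=\|\Psi(\theta)-\Psi(\theta')\|.$$

The rates will involve the exponents

$$\kappa(0)=1,\qquad\kappa(1)=2,\qquad\kappa(k)=\max(4,k)\quad(k\ge2).$$

## 3. Quantitative identifiability

Convergence rates in mixture models usually come from lower bounds on the distance between two densities. Heinrich and Kahn [7] derive such bounds from the linear independence of the derivatives of the kernel. For Gaussian location mixtures, Doss, Wu, Yang and Zhou [5] show that the Hellinger distance is equivalent to a distance between moment tensors. The next theorem has the same form as theirs.

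Here the derivatives of the kernel are linearly dependent. The Gaussian factors satisfy the heat equation, and $e^{\langle F,X\rangle}$ equals its own Laplacian in each $f_i$. We will use the rank constraint and the orthogonality of the $f_i$ to exclude the resulting cancellations.

**Theorem 3.1.**

1. *For $\theta,\theta'\in\Omega$, we have $p_\theta=p_{\theta'}$ if and only if $\theta'\in W\theta$.*
2. *For every compact $K\subset\Theta$ there is $C$ such that, for all $\theta,\theta'\in K$,*

$$C^{-1}\Delta(\theta,\theta')\le\|p_\theta-p_{\theta'}\|_{L^1}\le2d_H(\theta,\theta')\le C\Delta(\theta,\theta').$$

On $\Theta^+$, the first assertion is [13, Thm. 3.1]. The second requires a local study.

### 3.1. Local coordinates

Fix $\theta_0\in\Theta$. Call an index $i$ *active* if $f_i^0\ne0$. Partition the other indices into *clusters* according to the value of $\mu_i^0$. The active columns are orthogonal, so the stabilizer $W_0$ of $\theta_0$ is the product of the signed permutation groups of the clusters.

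Let $y$ collect $\tau$, $v$ and the active pairs $(\mu_i,f_i)$. For inactive $i$, put $z_i=(t_i,f_i)$ with $t_i=\mu_i-\mu_i^0$. With $c$ ranging over the clusters, set

$$\psi(\theta)=\big(y-y_0,\ (\Phi((z_i)_{i\in c}))_c\big),\qquad\delta(\theta,\theta')=\|\psi(\theta)-\psi(\theta')\|.$$

If $\theta_0\in\Theta^+$, there is no cluster and $\psi(\theta)=\theta-\theta_0$.

Let $B_r=\{(t,f):|t|\le r,\ \|f\|\le r\}$, and let $U_r$ be the set of $\theta$ with $\|y-y_0\|\le r$ and all $z_i\in B_r$. We work in $U=U_{r_0}\subset\Omega$, with $r_0$ small. The coordinates $P_1$, $P_2$ and $S$ show that, on $U$,

$$\|\theta-\theta_0\|\le C\|\psi(\theta)\|^{1/2}.\tag{3.1}$$

Let $g$ be a smooth $W_0$-invariant function on $U$. We use a decomposition of Hoeffding type [8]. For a set $J$ of inactive indices, define

$$g_J(y,z_J)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}g(y,z_{J'},0),$$

where the variables $z_i$ with $i\notin J'$ are set to zero. For each cluster $c$, choose subsets $J_l\subset c$ of size $l$ and put

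$$h_c(z)=\sum_{l=1}^{|c|}\frac{(-1)^{l-1}}l\,g_{J_l}(y_0,z,\dots,z).\tag{3.2}$$

By invariance, the choice of subsets does not matter. Let $h_c^\flat$ be the sum of the Taylor terms of $h_c$ at $0$ of types $t^l$ ($l\le|c|$), $f^{\otimes2}$, $tf^{\otimes2}$ and $f^{\otimes4}$. As $h_c(0)=0$, the expression

$$\partial_yg(\theta_0)\cdot(y-y_0)+\sum_c\sum_{i\in c}h_c^\flat(z_i)$$

is, term by term, a linear form in $\psi(\theta)$. We denote it by $Dg\cdot\psi(\theta)$. The entries of $Dg$ are fixed linear combinations of derivatives of $g$ at $\theta_0$. The next lemma, proved in Appendix C, says that $Dg$ acts as a derivative with respect to $\psi$.

**Lemma 3.2.** *Let $m=2p+6$. There is $C$ such that, for all such $g$, all $r\le r_0$ and all $\theta,\theta'\in\Theta\cap U_r$,*

$$\big|g(\theta)-g(\theta')-Dg\cdot(\psi(\theta)-\psi(\theta'))\big|\le Cr\,\|g\|_{C^m(U)}\,\delta(\theta,\theta').$$

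*In particular, $|g(\theta)-g(\theta')|\le C\|g\|_{C^m(U)}\,\delta(\theta,\theta')$.*

### 3.2. Non-degeneracy of the likelihood

Call $\xi$ a *secant direction* if

$$\xi=\lim_N a_N\big(\psi(\theta_N)-\psi(\theta_N')\big)$$

for some $a_N>0$ and some $\theta_N,\theta_N'\to\theta_0$ in $\Theta$. We denote its components by dots: $\dot v,\dot\tau,\dot\mu_i,\dot f_i$, and $\dot P_l,\dot S,\dot T,\dot Q$ for each cluster. By Lemma 3.2,

$$Lg:=Dg\cdot\xi=\lim_N a_N\big(g(\theta_N)-g(\theta_N')\big).\tag{3.3}$$

Hence $L$ obeys the product rule and the chain rule at $\theta_0$ on smooth $W_0$-invariant functions.

**Proposition 3.3.** *If $\xi$ is a secant direction and $Lp_\theta(A)=0$ for almost every $A$, then $\xi=0$.*

*Proof.* We treat the components of $\xi$ in turn. Gaussian decay justifies each differentiation under an integral.

**The variances.** The operator $L$ involves $v$ only through the term $\dot v\,\partial_v$. The hypothesis therefore reads

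$$\dot v\,(\partial_v\mathcal K_v)\bar q_{\theta_0}+\mathcal K_v(L\bar q)=0\qquad\text{at }v=v_0.$$

Lemma A.2 gives $\dot v=0$ and $L\bar q=0$. Under $\bar q_\theta$, the first two moments of $\sum_i\lambda_i$ are $\sum_i\mu_i$ and $(\sum_i\mu_i)^2+p\tau$. Both are annihilated by $L$, so $\dot\tau=0$.

**Separating the points of the orbit.** Let $q_\theta^0=|W_0|^{-1}\sum_{w\in W_0}q_{w\theta}$. We have $Lq^0=Hq_{\theta_0}$ for a polynomial $H(\lambda,X)$. Summing over coset representatives, the identity $L\bar q=0$ becomes

$$\sum_{w\in W/W_0}(H\circ w^{-1})\,q_{w\theta_0}=0.$$

These parameters $w\theta_0$ are distinct and share the same $\tau$. By Lemma A.1, $H$ vanishes on $\mathbb R^p\times\mathcal V_{np}$.

To compute $H$, put $b_j(t,f)=e^{t\lambda_j/\tau}\cosh\langle f,x_j\rangle-1$. Then

$$q^0_\theta=\frac{1}{\mathcal Z(\theta)}\exp\Big(-\frac{\|\lambda\|^2}{2\tau}+\sum_{i\text{ active}}\Big(\frac{\mu_i\lambda_i}\tau+\langle f_i,x_i\rangle\Big)+\sum_{i\text{ inactive}}\frac{\mu_i^0\lambda_i}\tau\Big)\prod_c\Pi_c,$$

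where

$$\Pi_c=\frac1{|c|!}\sum_{\sigma}\prod_{i\in c}\big(1+b_{\sigma(i)}(z_i)\big)$$

and $\sigma$ ranges over the permutations of $c$. Since $\Pi_c(\theta_0)=1$ and $\dot\tau=0$, the product rule gives

$$H=-L\log\mathcal Z+\sum_{i\text{ active}}\Big(\frac{\dot\mu_i\lambda_i}{\tau_0}+\langle\dot f_i,x_i\rangle\Big)+\sum_cL\Pi_c.\tag{3.4}$$

For $g=\Pi_c$ and $k=|c|$, formula (3.2) becomes

$$h_c=\sum_{l=1}^k\frac{(-1)^{l-1}}{l\binom kl}\,e_l\big((b_j)_{j\in c}\big),\tag{3.5}$$

with $e_l$ the elementary symmetric polynomials.

**Moving one eigenpair.** Fix an index $j$ and any orthonormal $u,u'\in\mathbb R^n$. Since $p-1\le n-2$, we can fix the columns $x_i$, $i\ne j$, orthogonal to both vectors. Take

$$x_j=u\cos\phi+u'\sin\phi,\qquad\lambda_j=\tau_0\alpha,\qquad\lambda_i=0\quad(i\ne j).$$

If $j$ is active, (3.4) shows that $\dot\mu_j\alpha+\langle\dot f_j,x_j\rangle$ is constant in $(\alpha,\phi)$. As $u,u'$ are arbitrary, $\dot\mu_j=0$ and $\dot f_j=0$.

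Suppose now that $j$ lies in a cluster $c$ of size $k$. In (3.5), the terms with $l\ge3$ contain two factors of order $\|f\|^2$ and a third factor vanishing at $0$. They do not contribute to $h_c^\flat$. The following expression is therefore constant in $(\alpha,\phi)$:

$$\begin{aligned}&\sum_{l=1}^k\frac{\dot P_l\alpha^l}{l!}+\frac12x_j^\top(\dot S+\alpha\dot T)x_j+\frac1{24}\dot Q(x_j,x_j,x_j,x_j)\\&\qquad-\frac1{k-1}\sum_{i\in c\setminus\{j\}}\Big(\frac\alpha2x_i^\top\dot Tx_i+\frac14\dot Q(x_j,x_j,x_i,x_i)\Big).\end{aligned}\tag{3.6}$$

The second line is absent if $k=1$.

**The tensor $\dot Q$.** The coefficient of $e^{4\mathrm i\phi}$ in (3.6) shows that the quartic form $\dot Q$ vanishes at $u-\mathrm iu'$. It thus vanishes on the complex cone $\{x:x^\top x=0\}$. The polynomial $x^\top x$ is square-free for $n\ge2$, so it divides $\dot Q$.

On the other hand, orthogonality implies that contracting two indices of $Q$ gives $\sum_{i\in c}\|f_i\|^2f_if_i^\top=S^2$. Since $S(\theta_0)=0$, the contraction of $\dot Q$ is $L(S^2)=0$. Hence the form $\dot Q$ is harmonic. A harmonic polynomial divisible by $x^\top x$ is zero [2, Chap. 5], so $\dot Q=0$.

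**The remaining components.** The coefficient of $e^{2\mathrm i\phi}$ now gives $u^\top(\dot S+\alpha\dot T)u'=0$ for every $\alpha$ and every orthonormal pair. So $\dot S$ and $\dot T$ are multiples of $I_n$.

Near $\theta_0$, both $S$ and $S+T=\sum_{i\in c}(1+t_i)f_if_i^\top$ are positive semidefinite of rank less than $n$. The difference of two such matrices is never positive or negative definite, as one sees by testing it on their kernels. This property passes to limits, so $\dot S=\dot S+\dot T=0$. Finally, (3.6) gives $\dot P_l=0$ for all $l$. □

*Proof of Theorem 3.1.* If $p_\theta=p_{\theta'}$, Lemma A.2 gives $v=v'$ and $\bar q_\theta=\bar q_{\theta'}$. The variance of $\sum_i\lambda_i$ gives $\tau=\tau'$, and Lemma A.1 then shows that the orbits coincide. The converse was seen in Section 2.2.

For the second assertion, we first prove that on $\Theta\cap U$, after decreasing $r_0$,

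$$\|p_\theta-p_{\theta'}\|_{L^1}\asymp d_H(\theta,\theta')\asymp\delta(\theta,\theta')\asymp\Delta(\theta,\theta').\tag{3.7}$$

The Cauchy-Schwarz inequality gives $\|p_\theta-p_{\theta'}\|_{L^1}\le2d_H$. Apply Lemma 3.2 to $g=\sqrt{p_\theta(A)}$, whose $C^m$ norm is square integrable in $A$ by Lemma C.1. This gives $d_H\le C\delta$.

Suppose that $\delta\le C\|p_\theta-p_{\theta'}\|_{L^1}$ fails on every neighborhood of $\theta_0$. Then $a_N\|p_{\theta_N}-p_{\theta_N'}\|_{L^1}\to0$ for some $\theta_N,\theta_N'\to\theta_0$, with $a_N=1/\delta(\theta_N,\theta_N')$. A subsequence defines a secant direction of norm one. By (3.3) and Fatou's lemma, $Lp=0$ almost everywhere, contrary to Proposition 3.3.

Lemma 3.2 applied to $\Psi$ gives $\Delta\le C\delta$. Conversely, up to an additive constant, each coordinate of $\psi$ other than the variances equals $\sum_{i=1}^ph(\mu_i,f_i)$ near $\theta_0$, for a smooth $h$ which is even in $f$. To construct $h$, use a cutoff around the point $(\mu_i^0,0)$ of a cluster, or around the two points $(\mu_i^0,\pm f_i^0)$ of an active index. Lemma C.2(3) with $k=p$ then gives $\delta\le C\Delta$. This proves (3.7).

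If the second assertion failed, one of the ratios would be unbounded along convergent sequences $\theta_N,\theta_N'$ in $K$. Their limits must lie in the same orbit, because both $p_\theta$ and $\Psi$ separate orbits (the latter by Lem. C.2(2)). After applying an element of $W$ to $\theta_N'$, the limits are equal, which contradicts (3.7). □

**Remark 3.4.** The assumption $p<n$, also made in [13], cannot simply be dropped. Let $n=p=2$ and $F=\mathrm{Diag}(s_1,s_2)$. Since $|X_{11}|=|X_{22}|$, averaging $e^{\langle F,X\rangle}$ over signs gives $\cosh(s_1X_{11})\cosh(s_2X_{11})$. Exchanging two different values $s_1,s_2$ changes the orbit but not the law of $A$.

## 4. Existence and consistency of the estimator

Let $\pi\ge0$ be bounded and continuous, and positive at the true parameters under consideration. We study any measurable choice of

$$\hat\theta_N\in\operatorname*{argmax}_{\theta\in\Theta}\Big\{\sum_{i=1}^N\log p_\theta(A_i)+\log\pi(\theta)\Big\},$$

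defined arbitrarily if the maximum is not attained. This includes the priors of [13] whose densities satisfy these conditions. The choice $\pi=1$ gives the maximum likelihood estimator. Replacing $\pi(\theta)$ by $\max_w\pi(w\theta)$ does not change the orbits of the maximizers, so we assume that $\pi$ is invariant.

Consistency of the MAP estimator at a fixed distribution is the subject of [13, Thm. 4.2]. We need a variant which allows a moving parameter and a flat prior. It is proved in Appendix B by the compactification method of Kiefer and Wolfowitz [10].

**Theorem 4.1.** *Let $\theta_N\to\theta_0$ in $\Theta$, and let $A_1,\dots,A_N$ be independent with density $p_{\theta_N}$. For every $\epsilon>0$ there is $\beta>0$ such that, with probability tending to one,*

$$\sup_{d(\theta,\theta_0)\ge\epsilon}\ \sum_{i=1}^N\log\frac{p_\theta}{p_{\theta_0}}(A_i)\le-\beta N,\tag{4.1}$$

*the maximum defining $\hat\theta_N$ is attained, and $d(\hat\theta_N,\theta_0)<\epsilon$. If $\theta_N=\theta_0$ for all $N$, these statements hold almost surely for $N$ large. The same is true with $\Omega$ in place of $\Theta$.*

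When working near $\theta_0$, we always replace $\hat\theta_N$ by a point of its orbit closest to $\theta_0$. If $\theta_0$ is interior to $\Theta^{\mathrm{id}}$, this is eventually the representative used in [13].

## 5. Asymptotic distribution of the MAP estimator

For Gaussian mixtures with known variance whose centers form an orbit of a finite group, Brunel [3] showed that the Fisher information is invertible exactly when the stabilizer is trivial, and obtained the rate $N^{-1/4}$ otherwise. The likelihood of that model is studied further in [6]. Limit laws given by projections on cones go back to Chernoff [4]. Le, Pham, Rinaldo and Ho [11] recently obtained such laws for overfitted mixtures whose kernels have linearly independent derivatives up to order two. Neither setting contains the present model, and Section 3 supplies the missing non-degeneracy.

### 5.1. Limit laws

**Proposition 5.1.** *In the setting of Theorem 4.1, $\delta(\hat\theta_N,\theta_N)=O_{\mathbb P}(N^{-1/2})$.*

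*Proof.* The function

$$G_N(\theta)=\frac1{\sqrt N}\sum_{i=1}^N\big(\log p_\theta(A_i)-\mathbb E\log p_\theta(A_i)\big)$$

is smooth and $W$-invariant. By Lemma C.1, each of its derivatives has bounded second moment, uniformly in $N$ and on a neighborhood of $U$. The Sobolev embedding theorem gives $\|G_N\|_{C^m(U)}=O_{\mathbb P}(1)$.

Apply Lemma 3.2 to $G_N$, bound the Kullback-Leibler divergence from below by $d_H^2$, and use (3.7). Uniformly in $\theta\in\Theta\cap U$, we get

$$\sum_{i=1}^N\log\frac{p_\theta}{p_{\theta_N}}(A_i)\le O_{\mathbb P}(1)\sqrt N\,\delta(\theta,\theta_N)-C^{-1}N\delta(\theta,\theta_N)^2.\tag{5.1}$$

With probability tending to one, $\hat\theta_N$ is a maximizer and lies in $U$. At this point the left side is at least $\log\pi(\theta_N)-\log\sup\pi\ge-C$. The claim follows. □

Let $Y$ be the manifold of values of $y$ whose active columns are non-zero and orthogonal. Define $\mathcal T$ as the closed cone of vectors $\xi$ such that:

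- $\dot y$ is tangent to $Y$ at $y_0$;
- in each cluster, $\dot P_1$ is arbitrary, $\dot P_2\ge0$ if $|c|\ge2$, $\dot P_l=0$ for $l\ge3$, $\dot T=0$ and $\dot Q=0$;
- in each cluster, $\dot S=\sum_{i\in c}u_iu_i^\top$, where the vectors $u_i$, indexed by all inactive $i$, are orthogonal to each other and to the active columns of $F_0$.

Let $\dot\ell(A)=D\log p_\theta(A)$, and let $\Lambda$ be its covariance matrix under $p_{\theta_0}$. Only derivatives of order at most two matter on $\mathcal T$. Indeed, for $\xi\in\mathcal T$, (3.2) gives

$$Dg\cdot\xi=\partial_yg\cdot\dot y+\sum_c\Big(\dot P_1\partial_{\mu_i}g+\frac{\dot P_2}2(\partial_{\mu_i}^2-\partial_{\mu_i}\partial_{\mu_j})g+\frac12\langle\dot S,\nabla^2_{f_i}g\rangle\Big),$$

where $i\ne j$ are any indices of $c$, and the middle term is omitted if $|c|=1$.

**Theorem 5.2.** *Let $\theta_0\in\Theta$ be the true parameter, and let $Z\sim\mathcal N(0,\Lambda)$. Almost surely, the function $\xi\mapsto Z\cdot\xi-\frac12\xi^\top\Lambda\xi$ has a unique maximizer $\hat\xi$ on $\mathcal T$, and*

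$$\sqrt N\,\psi(\hat\theta_N)\xrightarrow{\mathscr D}\hat\xi.$$

*For each cluster, the component $\dot S$ of $\hat\xi$ is non-zero with positive probability.*

*Proof.* **The cone.** Let $\mathcal T_N=\sqrt N\psi(\Theta\cap U)$. If $\sqrt N\psi(\theta_N)$ is bounded, then $y_N-y_0=O(N^{-1/2})$, and each $z_i$ is $O(N^{-1/4})$ by (3.1). Extracting limits $u_i$ of the vectors $N^{1/4}f_i$, we see that every limit point lies in $\mathcal T$.

Conversely, let $\xi\in\mathcal T$. Choose $y_N\in Y$ with $\sqrt N(y_N-y_0)\to\dot y$. Choose rotations $O_N\to I_n$ which send the span of the active columns of $y_0$ to that of $y_N$, and set $f_i=N^{-1/4}O_Nu_i$ for inactive $i$. In a singleton cluster, take $t_i=N^{-1/2}\dot P_1$. In a larger cluster, take two of the $t_i$ equal to

$$\tfrac12N^{-1/2}\dot P_1\pm N^{-1/4}(\dot P_2/2)^{1/2}$$

and the others zero. The resulting points of $\mathcal T_N$ converge to $\xi$. In particular, the difference of two elements of $\mathcal T$ is a secant direction.

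If a secant direction satisfies $\xi^\top\Lambda\xi=0$, then $L\log p=Lp/p_{\theta_0}$ is almost everywhere constant. The constant is zero because $\int Lp=0$, and Proposition 3.3 gives $\xi=0$. Thus $\Lambda^{1/2}$ is injective on $\mathcal T$.

**The likelihood.** Put $\ell=\log(p_\theta/p_{\theta_0})$ and $\psi=\psi(\theta)$. By (3.1) and Lemmas 3.2 and C.1, $|\ell-\dot\ell\cdot\psi|$ is at most $\|\psi\|^{3/2}$ times a fixed polynomial in $\|A\|$. Use $\mathbb Ee^\ell=1$ and the bound $|e^x-1-x-x^2/2|\le|x|^3(1+e^x)$. They give

$$-\mathbb E\ell=\tfrac12\mathbb E\ell^2+O(\|\psi\|^3)=\tfrac12\operatorname{Var}\ell+O(\|\psi\|^3)=\tfrac12\psi^\top\Lambda\psi+o(\|\psi\|^2).$$

The vector $Z_N=DG_N$ converges in law to $Z$ by the central limit theorem. Lemma 3.2 applied to $G_N$ now gives, uniformly for $\xi=\sqrt N\psi(\theta)$ in a bounded set,

$$\sum_{i=1}^N\log\frac{p_\theta}{p_{\theta_0}}(A_i)=Z_N\cdot\xi-\tfrac12\xi^\top\Lambda\xi+o_{\mathbb P}(1).\tag{5.2}$$

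On such sets, $\log\pi(\theta)-\log\pi(\theta_0)$ tends uniformly to zero.

**The maximizer.** By Proposition 5.1, the pair $(Z_N,\sqrt N\psi(\hat\theta_N))$ is tight. Let $(Z,\hat\xi)$ be a subsequential limit in law. The first step shows that $\hat\xi\in\mathcal T$. Using (5.2), compare $\hat\theta_N$ with the approximations of each point of a countable dense subset of $\mathcal T$. This shows that $\hat\xi$ is almost surely a maximizer.

Write $Z=\Lambda^{1/2}Z'$, with $Z'$ standard Gaussian on the range of $\Lambda$. For any maximizer $\xi$, the point $\Lambda^{1/2}\xi$ is nearest to $Z'$ in the closure of $\Lambda^{1/2}\mathcal T$. The nearest point in a closed set is unique wherever the distance function is differentiable, hence almost everywhere by Rademacher's theorem. By injectivity, the maximizer is almost surely unique. All subsequential limits therefore have the same law.

Finally, fix a cluster and let $\mathcal T_0=\{\xi\in\mathcal T:\dot S=0\}$. Injectivity and compactness give $\|\xi\|\le C\|\Lambda^{1/2}\xi\|$ on $\mathcal T$, so $\Lambda^{1/2}\mathcal T_0$ is closed. It does not contain $\Lambda^{1/2}\xi$ for $\xi\in\mathcal T\setminus\mathcal T_0$. When $Z'$ is close enough to such a point, $\hat\xi\notin\mathcal T_0$, and this has positive probability. □

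We can now state the normality result. On $\Theta^+$, the Fisher information $I(\theta_0)$ is understood as a quadratic form on the tangent space, and $\mathcal N(0,I(\theta_0)^{-1})$ as a law on that space.

**Theorem 5.3.** *Let the observations follow the unrestricted model with parameter $\theta_0$.*

1. *If $\theta_0\in\Theta^+$, then $I(\theta_0)$ is positive definite, $\hat\theta_N\to\theta_0$ almost surely, and*
$$\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{\mathscr D}\mathcal N\big(0,I(\theta_0)^{-1}\big).$$
2. *If $\theta_0\in\Theta\setminus\Theta^+$, then $N^{1/4}d(\hat\theta_N,\theta_0)$ is tight and does not tend to zero in probability. In particular, $\sqrt N(\hat\theta_N-\theta_0)$ is not tight.*
3. *In the larger model $\Omega$, where $F$ is arbitrary, the full information matrix of size $np+p+2$ is invertible if and only if the $2p$ points $(\mu_i^0,\pm f_i^0)$ are distinct. In that case, the conclusions of the first assertion hold for the maximizer over $\Omega$.*

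*Proof.* If $\theta_0\in\Theta^+$, then $\psi(\theta)=\theta-\theta_0$, the cone $\mathcal T$ is the tangent space, and $\Lambda$ restricts to $I(\theta_0)$ on it. We have shown that $\Lambda^{1/2}$ is injective on $\mathcal T$, so $I(\theta_0)$ is positive definite. The maximizer $\hat\xi$ is $I(\theta_0)^{-1}$ applied to the projection of $Z$ on $\mathcal T$. Theorems 4.1 and 5.2 give the first assertion.

In the second case, tightness follows from (3.1) and Proposition 5.1. For any cluster, $\sqrt N\sum_{i\in c}\|\hat f_i\|^2$ converges in law to $\operatorname{Tr}\dot S$, which is positive with positive probability.

The condition in the third assertion means that the stabilizer of $\theta_0$ is trivial. If some $w\ne\mathrm{id}$ fixes $\theta_0$, the score vanishes in every direction $\xi-w\xi$, and the information is singular. Otherwise, take $y=\theta$ and no clusters. Lemma 3.2 is then Taylor's formula on $U$. The proof of Proposition 3.3 used orthogonality only to identify $W_0$ and to treat clusters, so it applies to every direction in $\Omega$. The proofs of $d_H\asymp\delta$, Proposition 5.1 and Theorem 5.2 then apply with $\mathcal T=\mathbb R^{np+p+2}$. □

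The same estimates give a Bernstein-von Mises theorem, by the classical argument [15, Chap. 10].

**Corollary 5.4.** *Let $\theta_0\in\Theta^+$. Consider a prior probability on $\Theta$ which has a positive continuous density near $W\theta_0$ with respect to the volume of $\Theta^+$. Relabel each $\theta$ to be closest to $\theta_0$, and let $\zeta(\theta)$ be the projection of $\sqrt N(\theta-\theta_0)$ on the tangent space. The total variation distance between the posterior law of $\zeta$ and $\mathcal N(\zeta(\hat\theta_N),I(\theta_0)^{-1})$ tends to zero in probability.*

*Proof.* Near $\theta_0$, the map $\zeta$ is a chart. Normalize the posterior density of $\zeta$ as the likelihood ratio times the prior density in this chart, divided by the value of the latter at $0$.

By (4.1), the mass coming from outside the chart is at most a power of $N$ times $e^{-\beta N}$, with probability tending to one. Inside, (5.1) bounds the density by $C\exp(O_{\mathbb P}(1)-C^{-1}\|\zeta\|^2)$. Together with (5.2), this shows that its $L^1$ distance to $\exp(Z_N\cdot\zeta-\frac12\zeta^\top I(\theta_0)\zeta)$ tends to zero in probability. The integral of this function is bounded below, so we may normalize. Its center is $\zeta(\hat\theta_N)+o_{\mathbb P}(1)$, by the joint convergence in the proof of Theorem 5.2. □

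### 5.2. Uniform rates and optimality

As in finite mixtures [7], the uniform rate near a singular parameter may be slower than the pointwise rate.

**Theorem 5.5.**

1. *Uniformly over true parameters $\theta$ in a compact subset of $\Theta$,*
$$\Delta(\hat\theta_N,\theta)+d_H(\hat\theta_N,\theta)=O_{\mathbb P}(N^{-1/2}),\qquad d(\hat\theta_N,\theta)=O_{\mathbb P}\big(N^{-1/(2\kappa(p))}\big).$$
2. *Let $\theta_0\in\Theta$, let $k$ be the size of its largest cluster ($k=0$ if there is none), and put $\rho_N=N^{-1/(2\kappa(k))}$. On every small enough neighborhood $\mathcal O$ of $\theta_0$ in $\Theta$, we have $d(\hat\theta_N,\theta)=O_{\mathbb P}(\rho_N)$ uniformly. Moreover, for some $\beta>0$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\theta_N}\ \sup_{\theta\in\mathcal O\cap\Theta^+}\mathbb P_\theta\big(d(\tilde\theta_N,\theta)\ge\beta\rho_N\big)\ge\frac14,$$
*where the infimum is over all estimators.*

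*Proof.* **Upper bounds.** Every sequence of true parameters in a compact set has a convergent subsequence. Proposition 5.1 and (3.7) thus give the uniform bounds on $\Delta$ and $d_H$. Lemma C.2(2) gives $d\le C\Delta^{1/\kappa(p)}$ on compact sets. Applied in each cluster of $\theta_0$, it also gives $d\le C\delta^{1/\kappa(k)}\le C\Delta^{1/\kappa(k)}$ on $\Theta\cap U$.

**Lower bound.** For small $r$, we modify $\theta_0$ in two ways to obtain $\theta_r$ and $\theta_r'$. Below, $u$ and $u'$ are orthonormal vectors orthogonal to the active columns.

- If $k=0$, use the noise variances $v_0$ and $v_0+r$.
- If $k=1$, give an inactive column the values $0$ and $ru$.
- If $2\le k\le4$, give two columns of one cluster the values $r(u,u')$ and $\frac r{\sqrt2}(u+u',u-u')$. Among the coordinates of $\psi$, only $Q$ differs.
- If $k>4$, take a monic polynomial of degree $k$ with simple real roots, and add a small non-zero constant to it. Let $a,a'\in\mathbb R^k$ be the two lists of roots. In a largest cluster, use $t=ra$ and $t=ra'$. By Newton's identities, only $P_k$ differs.

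For small $r$, the minimum defining $d(\theta_r,\theta_r')$ is attained in $W_0$, so $d(\theta_r,\theta_r')\ge C^{-1}r$. By (3.7), $d_H(\theta_r,\theta_r')\le Cr^{\kappa(k)}$. As $\Theta^+$ is dense, we may move both points into $\Theta^+$ while keeping these bounds.

Take $r=\epsilon\rho_N$. The total variation distance between the two laws of the sample is at most $\sqrt N\,d_H(\theta_r,\theta_r')$, which is at most $1/2$ for small $\epsilon$. The open balls of radius $d(\theta_r,\theta_r')/2$ around the two orbits are disjoint. Under one of the two laws, any estimator therefore misses the correct ball with probability at least $1/4$. □

## 6. Conclusion

The truncation used in [13] is not needed for asymptotic normality. In the original model, positivity of the concentration parameters is necessary and sufficient for it. The polynomials $\Psi(\theta)$ are estimated at rate $N^{-1/2}$ everywhere, while the minimax rate for $\theta$ depends on how many components with zero concentration share a mean eigenvalue.

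These results concern fixed $n$ and $p$, data drawn from the model, and global maximizers. We have not determined how the constants depend on the dimension, nor analyzed the EM algorithm used in [12].

## Appendix A. Two independence results

Since $p<n$, the analytic manifold $\mathcal V_{np}$ is connected. It spans $\mathbb R^{n\times p}$ and is stable under $X\mapsto-X$. For $G\ne0$, the function $\langle G,\cdot\rangle$ is thus non-constant on it, and its level sets have measure zero.

The first lemma extends Kent's linear independence result [9] to polynomial coefficients. It uses his idea of restricting to circles.

**Lemma A.1.** *Let $(a_j,G_j)$ be finitely many distinct points of $\mathbb R^p\times\mathbb R^{n\times p}$, and let $H_j$ be polynomials. If $\sum_jH_j(\lambda,X)e^{\langle a_j,\lambda\rangle+\langle G_j,X\rangle}$ vanishes on $\mathbb R^p\times\mathcal V_{np}$, so does each $H_j$.*

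*Proof.* Distinct exponentials in $\lambda$ are linearly independent over the polynomials in $\lambda$. We may therefore group the terms by $a_j$, fix $\lambda$, and assume that the $G_j$ are distinct.

Choose a plane in $\mathbb R^n$ whose orthogonal projector $\Pi$ keeps the matrices $\Pi G_j$ distinct. For almost every $X$, the numbers $\alpha_j=\langle\Pi G_j,X\rangle$ are distinct. Rotate such an $X$ by an angle $\phi$ in this plane, and put $\zeta=e^{\mathrm i\phi}$. The identity becomes

$$\sum_jR_j(\zeta)\exp(\beta_j\zeta+\bar\beta_j/\zeta)=0,\qquad\operatorname{Re}\beta_j=\alpha_j/2,$$

where $R_j$ is a Laurent polynomial and $R_j(1)$ is a positive multiple of $H_j(\lambda,X)$. By analytic continuation, it holds for all $\zeta\ne0$. As $\zeta\to+\infty$ along the real axis, a non-zero term with largest $\alpha_j$ would dominate the others. So every $R_j$ is zero, and we conclude by continuity in $X$. □

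Let $\mathcal R\subset E$ be the set of symmetric matrices of rank at most $p$. It is closed and Lebesgue-null. We write $\nu_\theta$ for the law of $\lambda\cdot X$.

**Lemma A.2.**

1. *If $\nu\ne0$ and $\nu'$ are finite measures on $\mathcal R$ with $\varphi_v*\nu=\varphi_{v'}*\nu'$, then $v=v'$ and $\nu=\nu'$.*
2. *If $q$ is integrable and $W$-invariant, $a\in\mathbb R$, and $a(\partial_v\mathcal K_v)\bar q_\theta+\mathcal K_vq=0$, then $a=0$ and $q=0$ almost everywhere.*

*Proof.* If $v<v'$, Fourier transforms give $\nu=\varphi_{v'-v}*\nu'$. This is impossible for a non-zero singular measure. The case $v>v'$ is symmetric, and $v=v'$ gives $\nu=\nu'$.

For the second assertion, let $\rho$ be the image of the signed measure $q\,\mathrm d\lambda[\mathrm dX]$ under $(\lambda,X)\mapsto\lambda\cdot X$. Write $\Delta_E$ for the Laplacian on $E$. The heat equation and Fourier transforms give $\rho+\frac a2\Delta_E\nu_\theta=0$ in the sense of distributions.

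Let $M(A)$ be the leading principal minor of order $p+1$, which vanishes on $\mathcal R$. Testing against $\chi M^2$, with $\chi$ smooth and compactly supported, yields

$$a\int\chi\,\|\nabla M\|^2\,\mathrm d\nu_\theta=0.$$

The derivative of $M$ in the entry $(p+1,p+1)$ is the leading minor of order $p$. At $\lambda\cdot X$, it equals $\det(X')^2\prod_i\lambda_i$, where $X'$ is the top $p\times p$ block of $X$. This is almost surely non-zero. Hence $a=0$ and $\rho=0$.

When the $\lambda_i$ are distinct and non-zero, $\lambda\cdot X$ determines the orbit of $(\lambda,X)$. So $q$ integrates to zero against every bounded invariant function, in particular against its own sign. □

## Appendix B. Proof of Theorem 4.1

**Part A: compactification.** Let $\mathcal M$ be the set of sub-probability measures on $\mathcal R$, with the vague topology. The space $\Gamma=[0,\infty]\times\mathcal M$ is compact and metrizable. For $\gamma=(v,\nu)$, put $p_\gamma=\varphi_v*\nu$ if $0<v<\infty$, and $p_\gamma=0$ otherwise. For $A\notin\mathcal R$, the map $\gamma\mapsto p_\gamma(A)$ is continuous and bounded by $C\operatorname{dist}(A,\mathcal R)^{-\dim E}$.

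If $a_1,\dots,a_n$ are the eigenvalues of the symmetric part of $A$, then $\operatorname{dist}(A+tI_n,\mathcal R)\ge C^{-1}\min_i|t+a_i|$. Integrating first along the direction $I_n$ shows that $\log\operatorname{dist}(A,\mathcal R)$ is square integrable against every Gaussian weight. By Lemma C.1, so is the positive part of $\sup_\gamma\log(p_\gamma/p_{\theta_0})$.

**Part B: a finite cover.** Let $\gamma_0=(v_0,\nu_{\theta_0})$ and $\gamma\ne\gamma_0$. By Lemma A.2, $p_\gamma$ is a sub-probability density different from $p_{\theta_0}$, so $\mathbb E_{\theta_0}\log(p_\gamma/p_{\theta_0})<0$. By monotone convergence, there are an open neighborhood $\mathcal O$ of $\gamma$ and a number $b$ such that

$$\max\Big(-b,\ \sup_{\gamma'\in\mathcal O}\log\frac{p_{\gamma'}}{p_{\theta_0}}\Big)$$

has negative mean under $p_{\theta_0}$. By Part A and Lemma C.1, its mean under $p_{\theta_N}$ converges to this value and its variance stays bounded. Its empirical mean thus converges in probability, and almost surely if $\theta_N=\theta_0$.

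The complement of an open neighborhood of $\gamma_0$ is covered by finitely many such sets $\mathcal O$. The bound in (4.1) therefore holds on that complement.

**Part C: return to the parameters.** We show that $(v_l,\nu_{\theta_l})\to\gamma_0$ implies $d(\theta_l,\theta_0)\to0$, for any sequence $(\theta_l)$ in $\Omega$. The limit measure is a probability, so the convergence is weak. The trace of $\lambda\cdot X$ is Gaussian with variance $p\tau_l$, hence $\tau_l\to\tau_0$. Its Frobenius norm $\|\lambda\|$ is tight, hence $\mu_l$ is bounded.

Suppose that, along a subsequence, $\|F_l\|\to\infty$ and $F_l/\|F_l\|\to G$. Every weak limit of the laws of $X$ is then carried by the set $\mathcal S$ of maximizers of $\langle G,\cdot\rangle$. So $\nu_{\theta_0}$ is carried by $\{\lambda\cdot X:\lambda\in\mathbb R^p,\ X\in\mathcal S\}$. This set has $\nu_{\theta_0}$-measure zero because $W\mathcal S$ is null, a contradiction.

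The sequence $(\theta_l)$ is thus relatively compact in $\Omega$. Its limit points lie in $W\theta_0$ by Theorem 3.1(1). This proves (4.1).

**Part D: the maximizer.** The prior is bounded and $\pi(\theta_0)>0$. For large $N$, (4.1) shows that every $\theta$ with $d(\theta,\theta_0)\ge\epsilon$ has a smaller criterion than $\theta_0$. For small $\epsilon$, the set $\{d(\cdot,\theta_0)\le\epsilon\}$ is compact, so the upper semicontinuous criterion attains its maximum. □

## Appendix C. Technical lemmas

**Lemma C.1.** *The function $\theta\mapsto p_\theta(A)$ is smooth on $\Omega$. Uniformly on compact subsets of $\Omega$,*

$$C^{-1}e^{-C\|A\|^2}\le p_\theta(A)\le Ce^{-\|A\|^2/C},$$

*and each $\theta$-derivative of $\log p_\theta(A)$ is bounded by a polynomial in $\|A\|$.*

*Proof.* Smoothness follows by differentiating under the integral. For the lower bound, restrict the integral to $\|\lambda\|\le1$. For the upper bound, use

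$$\|A-\lambda\cdot X\|^2+\|\lambda-\mu\|^2\ge C^{-1}(\|A\|^2+\|\lambda\|^2)-C.$$

For small $\beta>0$, we have $\mathbb E_\theta[e^{\beta\|\lambda\|^2}\mid A]\le C/p_\theta(A)\le Ce^{C\|A\|^2}$. Markov's inequality then gives $\mathbb E_\theta[\|\lambda\|^j\mid A]\le C_j(1+\|A\|)^j$ for every $j$. Each ratio $\partial_\theta^\alpha p_\theta/p_\theta$ is the conditional expectation of a polynomial in $(A,\lambda,X)$ with locally bounded coefficients. The derivatives of $\log p_\theta$ are polynomials in these ratios. □

The first part of the next lemma is a variant of the gap-free perturbation bounds of Auddy and Yuan [1] for orthogonally decomposable tensors. The interpolation step in the third part follows an idea used for mixtures by Wu and Yang [16].

**Lemma C.2.** *Let $R\ge1$, $0<r\le R$ and $1\le k\le p$. Let $z,z'$ be two families of $k$ points of $B_r$, each with pairwise orthogonal vectors, and put $\eta=\|\Phi(z)-\Phi(z')\|$. The following hold with $C$ depending only on $n$ and $R$.*

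1. *After a signed permutation of $z'$, each index $i$ satisfies, with $\bar s=\max(\|f_i\|,\|f_i'\|)$, either $\bar s^4\le C\eta$, or*
$$\bar s^4>\eta\quad\text{and}\quad\bar s^3\|f_i-f_i'\|+\bar s^2|t_i-t_i'|\le C\eta.$$
2. *After a signed permutation of $z'$, we have $\max_i\|z_i-z_i'\|\le C\eta^{1/\kappa(k)}$.*
3. *Let $h$ be smooth on $B_r$ and even in $f$. Let $h^\flat$ be the sum of its Taylor terms at $0$ of types $t^l$ ($0\le l\le k$), $f^{\otimes2}$, $tf^{\otimes2}$ and $f^{\otimes4}$. With $\|h\|$ the $C^{2p+5}(B_r)$ norm,*
$$\Big|\sum_i(h-h^\flat)(z_i)-\sum_i(h-h^\flat)(z_i')\Big|\le Cr\|h\|\eta.$$
*In particular, $|\sum_ih(z_i)-\sum_ih(z_i')|\le C\|h\|\eta$.*

*Proof.* Write $f_i=s_im_i$ and $f_j'=s_j'm_j'$, where $(m_i)_{i\le n}$ and $(m_j')_{j\le n}$ are orthonormal bases. For indices larger than $k$, set $s=t=0$. With $\omega_{ij}=\langle m_i,m_j'\rangle$, we have

$$m_i^\top(S-S')m_j'=(s_i^2-s_j'^2)\,\omega_{ij},\qquad m_i^\top(T-T')m_j'=(t_is_i^2-t_j's_j'^2)\,\omega_{ij}.\tag{C.1}$$

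**First assertion.** Suppose that $s_i^4>4R^2\eta$. The matrix $Q(m_i,m_i,\cdot,\cdot)$ equals $s_i^4m_im_i^\top$, while $Q'(m_i,m_i,\cdot,\cdot)$ is diagonal in the basis $(m_j')$. Comparing off-diagonal entries gives

$$s_i^8\Big(1-\sum_j\omega_{ij}^4\Big)\le\eta^2.$$

Since $\sum_j\omega_{ij}^4\le\max_j\omega_{ij}^2$, some $j$ satisfies $1-\omega_{ij}^2\le\eta^2/s_i^8\le1/16$. By (C.1),

$$|s_i^2-s_j'^2|\le2\eta\le s_i^2/2,\qquad|t_is_i^2-t_j's_j'^2|\le2\eta.$$

Hence $s_j'$ is comparable to $s_i$, we have $j\le k$, and $s_i^2|t_i-t_j'|\le C\eta$. After a change of sign,

$$\|f_i-f_j'\|\le|s_i-s_j'|+s_i\|m_i-m_j'\|\le\frac{2\eta}{s_i}+\frac{\sqrt2\,\eta}{s_i^3}\le\frac{C\eta}{s_i^3}.$$

Do the same for each $j$ with $s_j'^4>4R^2\eta$. All pairs obtained satisfy $\omega_{ij}^2>1/2$, so they form a partial matching. Complete it arbitrarily. The added pairs satisfy the first alternative.

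**Second assertion.** For $k=1$, choose the sign so that $\langle f,f'\rangle\ge0$. Then $\|f-f'\|^2\le\|f-f'\|\|f+f'\|\le\sqrt2\,\eta$ and $|t-t'|\le\eta$.

Let $k\ge2$, and use the labeling of the first assertion. Let $J$ be the set of indices satisfying the first alternative. Outside $J$, we have $\|z_i-z_i'\|\le C\eta^{1/4}$.

By Newton's identities, the coefficients of $\prod_i(x-t_i)$ and $\prod_i(x-t_i')$ differ by at most $C\eta$. Ostrowski's theorem [14, App. A] states that the roots of two monic polynomials of degree $k$, with bounded coefficients differing by $O(\eta)$, can be paired within $O(\eta^{1/k})$. So $|t_i-t'_{\sigma(i)}|\le C\eta^{1/k}$ for a permutation $\sigma$.

Pair each $i\in J$ with the first element of $\sigma(i),\sigma^2(i),\dots$ that lies in $J$. This defines a permutation of $J$. By the triangle inequality along the chain, the paired values of $t$ differ by at most $C\eta^{1/\kappa(k)}$. The paired vectors have norm at most $C\eta^{1/4}$.

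**Third assertion.** Assume that $\|h\|\le1$. Since $h$ is even in $f$, we can write

$$h-h^\flat=h_1(t)+\langle h_2(t),ff^\top\rangle+h_3(t,f).$$

Here $h_1$ is $h(t,0)$ minus its Taylor polynomial of degree $k$, and $h_2$ is $\frac12\nabla_f^2h(t,0)$ minus its Taylor polynomial of degree one. Taylor's formula gives $\|h_2\|+\|h_2'\|\le Cr$ and

$$|h_3|\le Cr\|f\|^4,\qquad\|\partial_fh_3\|\le Cr\|f\|^3,\qquad|\partial_th_3|\le Cr\|f\|^2.$$

The contribution of $h_3$ is at most $Cr\eta$ by the first assertion. We use the bound on $|h_3|$ in the first alternative, and the mean value theorem in the second.

Let $\gamma$ be an entry of $h_2$. In the bases $(m_i)$ and $(m_j')$, the matrix $\sum_i\gamma(t_i)f_if_i^\top-\sum_j\gamma(t_j')f_j'f_j'^\top$ has entries $(\gamma(t_i)s_i^2-\gamma(t_j')s_j'^2)\,\omega_{ij}$. The identity $(t-t')s'^2=(ts^2-t's'^2)-t(s^2-s'^2)$ gives

$$|\gamma(t)s^2-\gamma(t')s'^2|\le Cr\big(|s^2-s'^2|+|ts^2-t's'^2|\big).$$

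By (C.1), the contribution of $h_2$ is at most $Cr\eta$.

Finally, expand $h_1$ to degree $2k-1$. For $l>k$, the sum $\sum_it_i^l$ is a polynomial in $P_1,\dots,P_k$ with no constant or linear term. The Taylor terms thus contribute at most $Cr\eta$. The derivatives of the remainder up to order $2k-1$ are bounded by $Cr$. By Newton's interpolation formula, the remainder agrees at all the points $t_i,t_i'$ with a polynomial of degree at most $2k-1$ whose coefficients are bounded by $Cr$. It therefore contributes at most $Cr\eta$ as well.

The last claim follows because $\sum_ih^\flat(z_i)$ is affine in $\Phi(z)$. □

*Proof of Lemma 3.2.* Assume that $\|g\|_{C^m(U)}\le1$. We have $g=\sum_Jg_J$. Each $g_J$ is even in each $f_i$, symmetric within clusters, and zero as soon as one of its arguments $z_i$ is zero. Up to the names of its variables, it depends on $J$ only through the numbers $|J\cap c|$.

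Group the sets $J$ according to these numbers. Each group gives a sum over tuples of distinct indices. By inclusion-exclusion on coincidences of indices, $g$ is a fixed linear combination of unrestricted sums

$$\sum_{i_1\in c_1}\cdots\sum_{i_b\in c_b}G(y,z_{i_1},\dots,z_{i_b}),\tag{C.2}$$

where clusters may repeat and $G$ is obtained from some $g_J$ by identifying variables. Each $G$ has bounded $C^m$ norm, is even in each $f$, and vanishes when one argument $z$ is zero.

The term with $b=0$ is $g(y,0)$. Terms with $b=1$ arise when $J$ lies in one cluster and all its variables are identified. For $|J|=l$, the coefficient is $(-1)^{l-1}(l-1)!/l!$. At $y=y_0$, these terms add up to $\sum_c\sum_{i\in c}h_c(z_i)$, with $h_c$ as in (3.2).

First replace $y$ by $y'$. The term with $b=0$ contributes $\partial_yg(\theta_0)\cdot(y-y')+O(r\delta)$ to the difference. The other terms contribute $O(r\delta)$, because $\partial_yG=O(r)$ on $U_r$.

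Next replace $z$ by $z'$, one summation of (C.2) at a time. Each step produces a difference $\sum_{i\in c}h(z_i)-\sum_{i\in c}h(z_i')$, where $h$ is obtained by freezing and summing the other arguments. If $b\ge2$, a frozen argument lies in $B_r$, so $\|h\|_{C^{m-1}}\le Cr$. Lemma C.2(3) then bounds the difference by $Cr\delta$.

If $b=1$, replacing $y'$ by $y_0$ changes $h$ by $O(r)$ in $C^{m-1}$, which again costs $O(r\delta)$. A last application of Lemma C.2(3) replaces $h_c$ by $h_c^\flat$ at the same cost. What remains is $Dg\cdot(\psi(\theta)-\psi(\theta'))$. □
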